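\documentclass[11pt,aps,pra,notitlepage,tightenlines,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm,braket}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}

\newcommand{\id}{\mathbbm{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\ketbraa}[2]{\ket{#1}\!\bra{#2}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newtcolorbox{mainbox}{colback=blue!3,colframe=blue!30}

\begin{document}

\title{Entanglement-assisted list decoding attains the regularised\\ umlaut information of quantum channels}
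\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The regularised umlaut information $U^\infty(\NN)$ of a quantum channel is its zero-rate error exponent under activated non-signalling assistance [Girardi et al., arXiv:2503.21479], a resource that quantum mechanics does not provide. We show that, for every finite-dimensional quantum channel, shared entanglement attains the same exponent if the receiver may output a list of two messages, and that no fixed list size does better. This follows from a dimension-free one-shot theorem: the optimal error for $M$ messages is at most twice the activated non-signalling error for $400M^2$ messages. We also find that the umlaut information diverges exactly when entanglement and lists of size two allow zero-error communication at a positive rate. The theorem is sharp in three respects. First, the quadratic dependence on $M$ cannot be improved for general quantum channels, whatever the fixed list size. Second, with a single guess the zero-rate exponent is determined within a factor of four by a multiplicative minimal fidelity, and it can be finite when $U^\infty(\NN)$ is not. Third, maximally entangled states do not suffice: for each list size, including one, there are channels on which they lose an arbitrarily large factor in the zero-rate exponent, however large their dimension.
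\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

The zero-rate error exponent of a channel measures how reliably it can carry a message when the rate is of no concern. For unassisted codes it was found by Shannon, Gallager and Berlekamp in the classical case~\cite{SGB}, and by Holevo and Dalai in the classical-quantum case~\cite{Holevo,Dalai}. For arbitrary quantum channels, Girardi, Oufkir, Regula, Tomamichel, Berta and Lami~\cite{QU} obtained an exact answer in terms of a reversed mutual information, the \emph{umlaut information}
\begin{equation}\label{eq:umlaut}
U(R;B)_\rho\coloneqq\min_{\sigma_B}D(\rho_R\otimes\sigma_B\|\rho_{RB})\,.
\end{equation}
They proved that its regularised channel version $U^\infty(\NN)$ is the zero-rate exponent of activated non-signalling codes. Such codes may use correlations stronger than any quantum ones. Their theorem therefore limits the reliability of physical protocols, but does not say whether any of them comes close to the limit. Accordingly, Ref.~\cite{QU} asks whether the umlaut information also governs communication assisted by entanglement.

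For capacities the analogous question has a positive answer, and maximally entangled states are enough~\cite{BSST,MW}. For reliability the situation is less clear. The random coding bounds for entanglement-assisted communication~\cite{QWW,ChengLiu,ChengBerta} involve R\'enyi informations of order at least $1/2$, whereas the umlaut information belongs to the limit of vanishing order. For classical channels, the corresponding gap is closed by list decoding: the unassisted zero-rate exponent tends to the umlaut information as the list size grows~\cite{Blinovsky,CU}. Quantum list decoding is harder, since the tests for different messages cannot be performed jointly. Dalai, Girardi and Lami~\cite{DGL} showed that this has real consequences, as unassisted list codes for a pure-state channel can fall short of the sphere-packing bound at positive rates.

We show here that entanglement together with lists of size two attains $U^\infty(\NN)$ for every finite-dimensional quantum channel. We also show that neither of these two resources can be weakened in the obvious way.

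\subsection{Approach}

An activated non-signalling code amounts to a single binary test~\cite{MW,WFT}. The test accepts the joint state of a reference system and the channel output, and it rarely accepts when the two are independent. Up to factors of two it is a projector $Q$. If Alice encodes $m$ by rotating Bob's share of the entanglement, then Bob's state lies in the range of a rotated projector $Q_m$, except with the error probability of the test. The usual decoders incur a second error, caused by the overlaps between these ranges. At low rates the second error can be exponentially larger than the first, so we remove it altogether.

This takes two ingredients. The first is that subspaces whose overlaps are small in \emph{operator norm} can be list decoded with no error at all, using lists of size two. This is an operator-valued version of the decoder that Ref.~\cite{DGL} constructs for pure states. The second is that random rotations produce such overlaps when they act on a large auxiliary system as well. The intuition comes from freeness with amalgamation over the channel output (cf.~\cite{Shlyakhtenko}), and the proof uses a norm bound of Haagerup and Thorbj{\o}rnsen~\cite{HT}.

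Fully quantum channels pose a further difficulty. Alice can only induce rotations that preserve Bob's marginal. For a partially entangled input there are too few of these, and we will see that flattening the input can destroy almost all of the exponent. We therefore let the parties share many copies of the input state and rotate within type classes, as in~\cite{BSST,HDW}, but \emph{only one} copy enters the channel. The other copies form a reservoir, which lets the rotations mix Schmidt vectors of different weights.

\subsection{Overview of results}

All systems are finite dimensional, and no limit is placed on the amount of entanglement. Let $\e^{\rm E}_L(M,\NN)$ be the optimal error for sending $M$ messages with entanglement and lists of size $L$, and let $\e^{\rm NS,a}$ be the activated non-signalling error. Our main result (Theorems~\ref{thm:oneshot} and~\ref{thm:zerorate}) states that, for all channels and all $M\geq L\geq2$,
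\begin{equation}
\e^{\rm NS,a}(M/L,\NN)\leq\e^{\rm E}_L(M,\NN)\leq2\,\e^{\rm NS,a}(400M^2,\NN)\,,
\end{equation}
and that the zero-rate exponent is consequently
\begin{equation}
E^{\rm E}_L(0^+,\NN)=U^\infty(\NN)\qquad\forall\,L\geq2\,.
\end{equation}
When the right-hand side is infinite, the error can be made exactly zero at a positive rate (Corollary~\ref{cor:zeroerror}).

We then test the limits of this statement.
\begin{itemize}
\item For $L=1$ the exponent lies between $\frac12\log\frac1{f(\NN)}$ and $2\log\frac1{f(\NN)}$, where $f$ is a multiplicative minimal fidelity (Proposition~\ref{prop:fidelity}). For the amplitude damping channel it is finite although $U^\infty$ is not. The question of Ref.~\cite{QU} thus has a negative answer for one guess, and a positive answer for two.
\item The square in $400M^2$ is necessary. There are channels of input dimension $d$ that carry $\lfloor d^2/3\rfloor$ messages without error under activated non-signalling assistance, but at most $32Ld$ with entanglement and lists of size $L$. The gap persists over many channel uses (Theorem~\ref{thm:square}).
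\item For every $L\geq1$, restricting the shared state to be maximally entangled can reduce the zero-rate exponent by an arbitrarily large factor (Theorem~\ref{thm:ME}). The case $L=1$ concerns the ordinary entanglement-assisted reliability function. Advantages of non-maximal entanglement are known for Bell inequalities~\cite{JP}, quantum games~\cite{RV} and channel simulation~\cite{QRST}; see also~\cite{Mancinska} on the choice of entanglement in one-shot zero-error communication.
\end{itemize}

Section~\ref{sec:setting} introduces the setting, Section~\ref{sec:main} proves the main result, and Section~\ref{sec:optimality} establishes the three limitations. Section~\ref{sec:outlook} collects open questions.

\section{Entanglement-assisted list decoding}\label{sec:setting}

\subsection{Notation and preliminaries}

Logarithms are natural, $\|\cdot\|$ is the operator norm, $\|\cdot\|_p$ is the Schatten norm, and $\pi_R$ is the maximally mixed state of $R$. We omit tensor products with identities. We write $D(\rho\|\sigma)=\Tr[\rho(\log\rho-\log\sigma)]$ for the relative entropy, $S$ for the von Neumann entropy, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity. If a measurement outcome has probability $q$ in the state $\tau$ and $\e$ in the state $\rho$, data processing gives
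\begin{equation}\label{eq:binary}
D(\tau\|\rho)\geq q\log\frac1\e-\log2\,.
\end{equation}

For a channel $\NN_{A\to B}$, let $J=\sum_{ij}\ketbraa ij_{A'}\otimes\NN(\ketbraa ij)$ be its Choi matrix. Its umlaut information $U(\NN)$ is the supremum of~\eqref{eq:umlaut} over the states $\rho_{RB}=\NN(\omega_{RA})$. This quantity is super-additive, and $U^\infty(\NN)\coloneqq\lim_n\frac1nU(\NN^{\otimes n})\geq U(\NN)$~\cite{QU}. For real $K\geq1$, set
\begin{equation}\label{eq:meta}
\e^{\rm NS,a}(K,\NN)\coloneqq\inf\Big\{\Tr[\NN(\omega_{RA})(\id-T_{RB})]\;:\;0\leq T\leq\id,\ \ \Tr_R[\omega_RT]\leq\tfrac1K\id_B\Big\}\,,
\end{equation}
where the infimum runs over $T$ and over all states $\omega_{RA}$. One may take $\omega_{RA}$ pure: any input arises from a purification of $\omega_A$ by a channel on the reference, whose adjoint can be absorbed into $T$. For integer $K$, Eq.~\eqref{eq:meta} is the Matthews--Wehner meta-converse~\cite{MW}, and equals the optimal error of activated non-signalling codes with $K$ messages~\cite{WFT}. It is non-decreasing in $K$. Put
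\begin{equation}
E^{\rm NS,a}(r,\NN)\coloneqq\liminf_{n\to\infty}-\frac1n\log\e^{\rm NS,a}(e^{rn},\NN^{\otimes n})\,.
\end{equation}
We use the following two results of Girardi et al.

\begin{prop}[\cite{QU}]\label{prop:QU}
Let $\NN_{A\to B}$ be a quantum channel, and let $P_J$ project onto $\supp J$.
\begin{enumerate}
\item[(1)] $\lim_{r\to0^+}E^{\rm NS,a}(r,\NN)=U^\infty(\NN)$.
\item[(2)] $U(\NN)=\infty\iff U^\infty(\NN)=\infty\iff\|\Tr_{A'}P_J\|<\dim A$.
\end{enumerate}
\end{prop}

\subsection{Definition and basic properties}

\begin{Def}[Entanglement-assisted list codes]
An $(M,L)$ code for $\NN_{A\to B}$ consists of a state $\theta_{RR'}$, with $R$ held by Bob and $R'$ by Alice, encoding channels $\mathcal E_m:R'\to A$ for $m\in[M]\coloneqq\{1,\dots,M\}$, and a POVM $\{\Lambda_S\}$ on $RB$ indexed by the sets $S\subseteq[M]$ with $|S|\leq L$. With $\sigma_m\coloneqq(\NN\circ\mathcal E_m)(\theta)$, its error probability is
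\begin{equation}
\e=\frac1M\sum_m\e_m\,,\qquad\e_m\coloneqq\sum_{S\not\ni m}\Tr[\sigma_m\Lambda_S]\,.
\end{equation}
We denote by $\e_L^{\rm E}(M,\NN)$ the infimum of $\e$ over all codes, and by $\e_L^{\rm ME}(M,\NN)$ the infimum over codes in which $\theta$ is maximally entangled, of any dimension. For $\Omega\in\{{\rm E},{\rm ME}\}$ and $r>0$, we set
\begin{equation}
E_L^\Omega(r,\NN)\coloneqq\liminf_{n\to\infty}-\frac1n\log\e_L^\Omega\big(\lceil e^{rn}\rceil,\NN^{\otimes n}\big)\,,\qquad E_L^\Omega(0^+,\NN)\coloneqq\lim_{r\to0^+}E_L^\Omega(r,\NN)\,.
\end{equation}
\end{Def}

Discarding the worst messages shows that the error is non-decreasing in $M$, so the last limit exists in $[0,\infty]$. The meta-converse extends to lists by the standard argument.

\begin{lemma}[Meta-converse for lists]\label{lem:converse}
For $M\geq L\geq1$, we have $\e_L^{\rm E}(M,\NN)\geq\e^{\rm NS,a}(M/L,\NN)$.
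\end{lemma}

\begin{proof}
Given a code, take $XR$ as the reference in~\eqref{eq:meta}, with
\begin{equation}\label{eq:listtest}
\omega_{XRA}=\frac1M\sum_m\ketbra m_X\otimes\mathcal E_m(\theta)\,,\qquad T=\sum_m\ketbra m_X\otimes\sum_{S\ni m}\Lambda_S\,.
\end{equation}
Then $\Tr[\NN(\omega)(\id-T)]=\e$. Since $\omega_{XR}=\pi_X\otimes\theta_R$, we also have
\begin{equation}
\Tr_{XR}[\omega_{XR}T]=\frac1M\Tr_R\Big[\theta_R\sum_S|S|\Lambda_S\Big]\leq\frac LM\,\id_B\,,
\end{equation}
so $T$ is feasible.
\end{proof}

\section{Operational interpretation of the regularised umlaut information}\label{sec:main}

\subsection{Nearly orthogonal subspaces}

We begin with the decoder. For rank-one projectors the next lemma is due to Dalai, Girardi and Lami~\cite{DGL}, and rests on the fact that diagonally dominant matrices have factor width at most two~\cite{Boman}. We apply their argument to a block matrix.

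\begin{lemma}[Errorless decoding with two guesses]\label{lem:decoder}
Let $Q_1,\dots,Q_M$ be projectors with $\sum_{m'\neq m}\|Q_mQ_{m'}\|<1$ for all $m$. Then there is a POVM $\{\Lambda_S\}_{|S|\leq2}$ such that
\begin{equation}
\sum_{S\not\ni m}\Lambda_S\leq\id-Q_m\qquad\forall\,m\in[M]\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $W_m$ be an isometry onto the range of $Q_m$, and form the block row $W=(W_1\ \cdots\ W_M)$. The matrix $G=W^\dagger W$ has blocks $G_{mm}=\id$ and $G_{mm'}=W_m^\dagger W_{m'}$, the latter of norm $\mu_{mm'}\coloneqq\|Q_mQ_{m'}\|$. Define block matrices, vanishing outside the rows and columns in their label, by
\begin{equation}
G^{\{m,m'\}}\coloneqq\begin{pmatrix}\mu_{mm'}\id&G_{mm'}\\G_{m'm}&\mu_{mm'}\id\end{pmatrix},\qquad G^{\{m\}}\coloneqq\Big(1-\sum_{m'\neq m}\mu_{mm'}\Big)\id\,.
\end{equation}
These are positive semi-definite and add up to $G$. As $\sum_mG^{\{m\}}>0$, the matrix $G$ is invertible, and $WG^{-1}W^\dagger$ is a projector. Hence
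\begin{equation}
\Lambda_S\coloneqq WG^{-1}G^SG^{-1}W^\dagger\quad(|S|=1,2)\,,\qquad\Lambda_\emptyset\coloneqq\id-WG^{-1}W^\dagger
\end{equation}
is a POVM. It satisfies $W^\dagger\Lambda_SW=G^S$ and $W^\dagger\Lambda_\emptyset W=0$, so that $\Lambda_SQ_m=0$ whenever $m\notin S$. The operator $\sum_{S\not\ni m}\Lambda_S$ is therefore at most $\id$ and vanishes on the range of $Q_m$, which proves the claim.
\end{proof}

The next lemma produces such projectors by rotations that do not act on the system $B$ and respect a prescribed block structure.

\begin{lemma}[Nearly orthogonal rotations]\label{lem:rotations}
Let $\{\Pi_t\}_t$ be orthogonal projectors of ranks $d_t\geq1$ that add up to the identity on $\HH$. Let $\eta>0$, and let $Q$ be a projector on $\HH\otimes\HH_B$ such that
\begin{equation}\label{eq:blockcondition}
\frac1{d_t}\Tr_\HH[\Pi_tQ]\leq\eta\,\id_B\qquad\forall\,t\,.
\end{equation}
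Then for every $M$ there are an integer $D$ and unitaries $V_1,\dots,V_M$ on $\HH\otimes\CC^D$, commuting with all $\Pi_t$, such that the projectors $Q_m\coloneqq V_m(Q\otimes\id_D)V_m^\dagger$ satisfy
\begin{equation}
\sum_{m'\neq m}\|Q_mQ_{m'}\|<10M\sqrt\eta\qquad\forall\,m\in[M]\,.
\end{equation}
\end{lemma}

The proof is given in Appendix~\ref{app:rotations}.

\subsection{One-shot coding and the zero-rate error exponent}

\begin{mainbox}
\begin{thm}[One-shot comparison]\label{thm:oneshot}
For every finite-dimensional quantum channel $\NN$ and all integers $M\geq L\geq2$,
\begin{equation}
\e^{\rm NS,a}(M/L,\NN)\leq\e_L^{\rm E}(M,\NN)\leq2\,\e^{\rm NS,a}(400M^2,\NN)\,.
\end{equation}
\end{thm}
\end{mainbox}

\begin{proof}
The first inequality is Lemma~\ref{lem:converse}. For the second it suffices to consider $L=2$. Set $K=400M^2$, and let a pure state $\psi_{RA}$ and a test $T$ be feasible in~\eqref{eq:meta}. Write $\rho_{RB}=\NN(\psi_{RA})$ and $\e_T=\Tr[\rho(\id-T)]$. After restricting $R$ to the support of $\psi_R$ and compressing $T$, we have $\ket\psi=\sum_i\sqrt{p_i}\ket i_R\ket i_{R'}$ with all $p_i>0$, where $R'$ is a subspace of $A$.

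\medskip\noindent\textbf{First step: rounding the test.}
Let $P$ be the spectral projector of $T$ for the interval $[1/2,1]$. Then $P\leq2T$ and $\id-P\leq2(\id-T)$, whence
\begin{equation}\label{eq:rounded}
\sum_ip_i\bra iP\ket i_R\leq\frac2K\,\id_B\,,\qquad\Tr[\rho(\id-P)]\leq2\e_T\,.
\end{equation}

\noindent\textbf{Second step: adding the reservoir.}
Let $\HH$ be the space of $k$ copies $R_1\dots R_k$ of $R$. For a type $t$, let $\Pi_t$ project onto the span of the $d_t$ strings of length $k$ in which each symbol $i$ occurs $t_i$ times. Let $\mathcal G$ be the set of strings of length $k-1$ in which each $i$ occurs at most $2kp_i-1$ times, and let $\Theta$ project onto its span in $R_2\dots R_k$. By the law of large numbers,
\begin{equation}
\delta_k\coloneqq1-\Tr\big[\psi_R^{\otimes(k-1)}\Theta\big]\longrightarrow0\qquad(k\to\infty)\,.
\end{equation}
Consider the projector $Q\coloneqq P_{R_1B}\otimes\Theta$. For every type $t$,
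\begin{equation}
\frac1{d_t}\Tr_\HH[\Pi_tQ]=\frac1{d_t}\sum_{\substack{z\text{ of type }t\\(z_2,\dots,z_k)\in\mathcal G}}\bra{z_1}P\ket{z_1}\overset{\rm(i)}{\leq}\sum_i2p_i\bra iP\ket i\overset{\rm(ii)}{\leq}\frac{\id_B}{100M^2}\,.
\end{equation}
In (i) we used that a fraction $t_i/k$ of the strings of type $t$ start with $i$, and that if one of these has its tail in $\mathcal G$, then $t_i\leq2kp_i$. Inequality (ii) follows from~\eqref{eq:rounded}.

We apply Lemma~\ref{lem:rotations} with $\eta=1/(100M^2)$. The resulting projectors $Q_m=V_m(Q\otimes\id_D)V_m^\dagger$ satisfy the hypothesis of Lemma~\ref{lem:decoder}.

\medskip\noindent\textbf{Third step: the code.}
Alice and Bob share $\ket\theta=\ket\psi^{\otimes k}\otimes\ket{\Phi_D}$, where $\ket{\Phi_D}=D^{-1/2}\sum_{j=1}^D\ket{jj}$. Bob's marginal $\psi_R^{\otimes k}\otimes\pi_D$ is a linear combination of the $\Pi_t$, so it commutes with $V_m$. Applying the transpose $V_m^{\mathsf T}$ to Alice's share therefore has the same effect on $\ket\theta$ as applying $V_m$ to Bob's share.

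To send $m$, Alice applies $V_m^{\mathsf T}$, feeds $R_1'$ into the channel, and discards the rest. Bob then holds
\begin{equation}
\sigma_m=V_m\big(\rho_{R_1B}\otimes\psi_R^{\otimes(k-1)}\otimes\pi_D\big)V_m^\dagger\,,
\end{equation}
and he measures the POVM of Lemma~\ref{lem:decoder}. For every message,
\begin{equation}
\e_m\leq\Tr[\sigma_m(\id-Q_m)]=1-(1-\delta_k)\Tr[\rho P]\leq2\e_T+\delta_k\,.
\end{equation}
Letting $k\to\infty$ and optimising over $\psi$ and $T$ completes the proof.
\end{proof}

Squaring the number of messages doubles the rate, which makes no difference as the rate tends to zero.

\begin{mainbox}
\begin{thm}[Zero-rate exponent of entanglement-assisted list decoding]\label{thm:zerorate}
Let $\NN$ be a finite-dimensional quantum channel and let $L\geq2$. Whenever $0<r'<r$ and $r''>2r$,
\begin{equation}\label{eq:rates}
E^{\rm NS,a}(r'',\NN)\leq E_L^{\rm E}(r,\NN)\leq E^{\rm NS,a}(r',\NN)\,.
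\end{equation}
In particular,
\begin{equation}
E_L^{\rm E}(0^+,\NN)=U^\infty(\NN)\,.
\end{equation}
\end{thm}
\end{mainbox}

\begin{proof}
For $M=\lceil e^{rn}\rceil$ and large $n$ we have $M/L\geq e^{r'n}$ and $400M^2\leq e^{r''n}$. Theorem~\ref{thm:oneshot}, applied to $\NN^{\otimes n}$, then gives~\eqref{eq:rates}. Now take $r'=r/2$ and $r''=3r$, let $r\to0^+$, and use Proposition~\ref{prop:QU}(1).
\end{proof}

\subsection{Zero-error communication}

The umlaut information diverges precisely when the non-signalling--assisted zero-error capacity is positive~\cite{QU,DW}. This dichotomy also has a counterpart within quantum mechanics.

\begin{cor}[Zero-error dichotomy]\label{cor:zeroerror}
We have $U(\NN)=\infty$ if and only if there is $r>0$ such that, for all large $n$, the channel $\NN^{\otimes n}$ admits an entanglement-assisted $(\lceil e^{rn}\rceil,2)$ code with zero error.
\end{cor}

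\begin{proof}
If such codes exist, then $U^\infty(\NN)=\infty$ by Theorem~\ref{thm:zerorate}, and $U(\NN)=\infty$ by Proposition~\ref{prop:QU}(2).

Conversely, let $U(\NN)=\infty$, so that $\lambda\coloneqq\|\Tr_{A'}P_J\|/\dim A<1$. Apply Lemma~\ref{lem:rotations} with the single block $\HH=\HH_{A'}^{\otimes n}$, with $Q=P_J^{\otimes n}$ and with $\eta=\lambda^n$. If $r<\frac12\log\frac1\lambda$ and $n$ is large, it yields $\lceil e^{rn}\rceil$ projectors to which Lemma~\ref{lem:decoder} applies. Let the parties share a maximally entangled state with Bob's space equal to $\HH\otimes\CC^D$. Alice applies $V_m^{\mathsf T}$ and sends the factor corresponding to $\HH$ through $\NN^{\otimes n}$. Bob's state is proportional to $V_m(J^{\otimes n}\otimes\id_D)V_m^\dagger$, which is supported in the range of $Q_m$. Hence no error occurs.
\end{proof}

\section{Optimality discussion}\label{sec:optimality}

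\subsection{Minimal fidelity and unique decoding}

Two of our three limitations come from the following quantity.

\begin{Def}[Minimal fidelity]
Let $\NN^c$ be a channel complementary to $\NN_{A\to B}$. We define
\begin{equation}
f(\NN)\coloneqq\inf\big\{\|(\NN^c\otimes\Id_C)(X)\|_1\;:\;\|X_{AC}\|_1=1\big\}\,,
\end{equation}
where $C$ is any finite-dimensional system and $X$ need not be Hermitian.
\end{Def}

\begin{lemma}\label{lem:fidelity}
The minimal fidelity has the following properties.
\begin{enumerate}
\item[(1)] $f(\NN)$ is the infimum of $F(\NN(\omega_0),\NN(\omega_1))$ over all systems $R$ and all states $\omega_0,\omega_1$ on $RA$ with the same marginal on $R$.
\item[(2)] $f(\NN\otimes\mathcal M)=f(\NN)f(\mathcal M)$.
\item[(3)] $f(\NN)>0$ if and only if the linear map $\NN^c$ is injective.
\end{enumerate}
\end{lemma}

\begin{proof}
By Uhlmann's theorem, the fidelity between the marginals of two pure states $\psi_0,\psi_1$ on a subsystem is the trace norm of the partial trace of $\ketbraa{\psi_0}{\psi_1}$ over that subsystem. Purify $\omega_0,\omega_1$ on $RAC$, and set $X=\Tr_R\ketbraa{\psi_0}{\psi_1}$. Then $\|X\|_1=1$, and the output fidelity is $\|(\NN^c\otimes\Id)(X)\|_1$. Conversely, an operator of unit trace norm with singular value decomposition $\sum_js_j\ketbraa{a_j}{b_j}$ arises in this way from $\sum_j\sqrt{s_j}\ket j\ket{a_j}$ and $\sum_j\sqrt{s_j}\ket j\ket{b_j}$. This proves (1).

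For (2), apply $\NN^c$ and $\mathcal M^c$ one after the other to get `$\geq$', and use product operators to get `$\leq$'. For (3), a non-zero element of the kernel gives $f(\NN)=0$, while an injective map between matrix spaces has a completely bounded left inverse.
\end{proof}

\begin{prop}[Bounds from the minimal fidelity]\label{prop:fidelity}
For every channel $\NN$ and all $M\geq L\geq1$,
\begin{equation}\label{eq:listfidelity}
\sqrt{\e_L^{\rm E}(M,\NN)}\geq\sqrt{f(\NN)}-\sqrt{L/M}\,.
\end{equation}
Moreover, the zero-rate exponent of unique decoding satisfies
\begin{equation}\label{eq:unique}
\frac12\log\frac1{f(\NN)}\leq E_1^{\rm E}(0^+,\NN)\leq2\log\frac1{f(\NN)}\,.
\end{equation}
\end{prop}

\begin{proof}
Given a code with error $\e$, put $q_m(S)=\Tr[\sigma_m\Lambda_S]$ and
\begin{equation}
a_S=\frac1M\sum_{m\in S}\sqrt{q_m(S)}\,,\qquad b_S=\frac1M\sum_{m\notin S}\sqrt{q_m(S)}\,.
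\end{equation}
The Cauchy--Schwarz inequality gives $\sum_Sa_S^2\leq L/M$ and $\sum_Sb_S^2\leq\e$. Therefore
\begin{equation}
f(\NN)\overset{\rm(i)}{\leq}\frac1{M^2}\sum_{m,m'}F(\sigma_m,\sigma_{m'})\overset{\rm(ii)}{\leq}\sum_S(a_S+b_S)^2\leq\Big(\sqrt{L/M}+\sqrt\e\Big)^2,
\end{equation}
where (i) is Lemma~\ref{lem:fidelity}(1) and (ii) is the monotonicity of the fidelity under measurements. This proves~\eqref{eq:listfidelity}. A similar count of overlaps appears in~\cite{DGL} for unassisted zero-error codes.

For $L=1$ and $n$ channel uses, the Fuchs--van de Graaf inequality and Lemma~\ref{lem:fidelity} give $\e_m+\e_{m'}\geq\frac12F(\sigma_m,\sigma_{m'})^2\geq\frac12f(\NN)^{2n}$ for $m\neq m'$. This is the upper bound in~\eqref{eq:unique}.

For the lower bound, take $\omega_0,\omega_1$ as in Lemma~\ref{lem:fidelity}(1). By sharing one purification of their common marginal per channel use, the parties simulate the classical-quantum channel $b\mapsto\rho_b\coloneqq\NN(\omega_b)$. Holevo's expurgated bound~\cite{Holevo} states that its zero-rate exponent is at least $-\sum_{b,b'}p(b)p(b')\log\Tr[\sqrt{\rho_b}\sqrt{\rho_{b'}}]$ for every distribution $p$. For uniform $p$, this is at least $-\frac12\log F(\rho_0,\rho_1)$. It remains to optimise over $\omega_0,\omega_1$.
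\end{proof}

Thus $E_1^{\rm E}(0^+,\NN)$ is infinite exactly when $\NN^c$ has a kernel, that is, when one channel use carries an errorless bit with entanglement (cf.~\cite{DSW}). Consider the amplitude damping channel, with Kraus operators $\ketbra0+\sqrt{1-\gamma}\ketbra1$ and $\sqrt\gamma\ketbraa01$, where $0<\gamma<1$. Its complement is amplitude damping with parameter $1-\gamma$, which is injective. On the other hand, $\|\Tr_{A'}P_J\|=1+\frac1{2-\gamma}<2$, so $U=\infty$. With one guess the exponent is finite, while with two guesses the error can vanish at a positive rate.

\subsection{The quadratic loss is necessary}

Let $\mu$ be a probability distribution on a finite set, and let $Z_u$ be Hermitian operators on $\CC^d$ with $\|Z_u\|\leq1/2$ and $\sum_u\mu_uZ_u=0$. They define a weak measurement that reports both its outcome and the post-measurement state. This channel and its complement are
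\begin{equation}\label{eq:instrument}
\begin{aligned}
\II(X)&=\sum_u\mu_u\ketbra u\otimes\sqrt{\id+Z_u}\,X\sqrt{\id+Z_u}\,,\\
\II^c(X)&=\sum_u\mu_u\Tr[(\id+Z_u)X]\ketbra u\,.
\end{aligned}
\end{equation}
We will choose the $Z_u$ by means of the following lemma, proved in Appendix~\ref{app:haar}.

\begin{lemma}\label{lem:haar}
Let $u$ be a Haar-random unitary on $A=\CC^d$. For every system $C$ and every operator $X_{AC}$, we have $\EE\|\Tr_A[uX]\|_1\geq\|X\|_1/(4d)$.
\end{lemma}

\begin{mainbox}
\begin{thm}[Optimality of the square]\label{thm:square}
For every $d\geq2$ there is a channel $\II_d$ with input dimension $d$ such that, for all $n\geq1$ and $M\geq L\geq1$,
\begin{equation}\label{eq:square}
\e^{\rm NS,a}\big((d^2/3)^n,\II_d^{\otimes n}\big)=0\,,\qquad\sqrt{\e_L^{\rm E}(M,\II_d^{\otimes n})}\geq(32d)^{-n/2}-\sqrt{L/M}\,.
\end{equation}
Consequently, for fixed $L$, the term $400M^2$ in Theorem~\ref{thm:oneshot} cannot be replaced by a channel-independent function that is $o(M^2)$. Moreover, for every $\kappa\in(0,2)$ there are a channel $\NN$ and a rate $r>0$ such that $E_L^{\rm E}(r,\NN)<\infty=E^{\rm NS,a}(\kappa r,\NN)$ for all $L$.
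\end{thm}
\end{mainbox}

\begin{proof}
Round a Haar-random unitary to a nearest point of a finite $\frac1{8d}$-net of the unitary group in operator norm, and multiply the result by a uniformly random power of $\mathrm i=\sqrt{-1}$. Let $\mu$ be the distribution of the resulting unitary $u$. Since $\|\Tr_A[(u-u')X]\|_1\leq\|u-u'\|\,\|X\|_1$, Lemma~\ref{lem:haar} implies
\begin{equation}\label{eq:net}
\EE_\mu\|\Tr_A[uX]\|_1\geq\frac{\|X\|_1}{8d}\,.
\end{equation}
Define $\II_d$ by~\eqref{eq:instrument} with $Z_u=(u+u^\dagger)/4$. These operators have mean zero because $\mu$ is invariant under $u\mapsto\mathrm iu$.

For a maximally entangled input, the output is supported on the range of $T=\sum_u\ketbra u\otimes\ketbra{\phi_u}$, where $\ket{\phi_u}$ is the unit vector proportional to $\sum_j\ket j\otimes\sqrt{\id+Z_u}\ket j$. We have
\begin{equation}
\Tr_R[\pi_RT]=\sum_u\ketbra u\otimes\frac{\id+Z_u}{d\Tr[\id+Z_u]}\leq\frac3{d^2}\,\id\,.
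\end{equation}
The test $T^{\otimes n}$ thus proves the first part of~\eqref{eq:square}.

Next, given $X_{AC}$, put $g(u)=\Tr_A[(\id+Z_u)X]$, and note that $\sum_{j=0}^3\mathrm i^{-j}g(\mathrm i^ju)=\Tr_A[uX]$. The invariance of $\mu$, the triangle inequality and~\eqref{eq:net} give
\begin{equation}
\|(\II_d^c\otimes\Id)(X)\|_1=\EE_\mu\|g(u)\|_1\geq\frac14\,\EE_\mu\|\Tr_A[uX]\|_1\geq\frac{\|X\|_1}{32d}\,.
\end{equation}
Hence $f(\II_d)\geq1/(32d)$. The second part of~\eqref{eq:square} now follows from~\eqref{eq:listfidelity} and Lemma~\ref{lem:fidelity}(2).

For $n=1$ and $M=32Ld+1$, the list decoding error is strictly positive, while any function that is $o(M^2)$ is below $d^2/3$ for large $d$. This proves the first consequence. For the second, take $d$ so large that some $r$ satisfies $\log(32d)<r<\frac1\kappa\log(d^2/3)$. Then~\eqref{eq:square} gives $E_L^{\rm E}(r,\II_d)\leq\log(32d)$ and $E^{\rm NS,a}(\kappa r,\II_d)=\infty$.
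\end{proof}

\subsection{Maximally entangled states are not enough}

The reservoir in the proof of Theorem~\ref{thm:oneshot} consists of partially entangled states. To see that such states are needed, we first derive a single-letter converse for maximal entanglement.

\begin{prop}[A converse for maximally entangled states]\label{prop:ME}
Let $\sigma_B$ be a state with $\supp(\id_{A'}\otimes\sigma_B)\subseteq\supp J$, and let $H\coloneqq\Tr_B[\sigma_B\log J]$, with the logarithm taken on the support of $J$. Then, for all $L\geq1$,
\begin{equation}
E_L^{\rm ME}(0^+,\NN)\leq-S(\sigma_B)-\lambda_{\min}(H)\,.
\end{equation}
\end{prop}

\begin{proof}
Call the right-hand side $v$. Consider a code for $\NN^{\otimes n}$ with a maximally entangled state of dimension $D$, and let $\omega_m=\mathcal E_m(\theta)$. The map $\Psi_m(Y)\coloneqq D\Tr_{A^n}[\omega_mY^{\mathsf T}]$ has Choi matrix $D\omega_m$ and satisfies $\Psi_m(\id)=D\pi_R=\id$. It is thus completely positive and unital, and Bob's state is $\sigma_m=\frac1D(\Psi_m\otimes\Id)(J^{\otimes n})$.

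For $s>0$, define $\sigma_{m,s}$ and $H_s$ by replacing $J$ with $J_s=J+s\id$. With $\tau=\pi_R\otimes\sigma_B^{\otimes n}$, we find
\begin{equation}
\begin{aligned}
D(\tau\|\sigma_{m,s})+nS(\sigma_B)&=-\Tr\big[\tau\log\big((\Psi_m\otimes\Id)(J_s^{\otimes n})\big)\big]\\
&\overset{\rm(i)}{\leq}-\Tr\big[\tau\,(\Psi_m\otimes\Id)(\log J_s^{\otimes n})\big]\\
&=-\Tr\Big[\pi_R\,\Psi_m\Big(\sum_{j=1}^nH_s^{(j)}\Big)\Big]\\
&\overset{\rm(ii)}{\leq}-n\lambda_{\min}(H_s)\,,
\end{aligned}
\end{equation}
where $H_s^{(j)}$ acts on the $j$th copy of $A'$. Here (i) is the operator Jensen inequality $\log\Psi(Y)\geq\Psi(\log Y)$, valid for unital positive $\Psi$ and $Y>0$~\cite{Choi}, and (ii) uses positivity and unitality once more.

The support condition ensures that $H_s\to H$ as $s\to0$. By lower semi-continuity of the relative entropy, $D(\tau\|\sigma_m)\leq nv$ for all $m$. The relative entropy between $\pi_X\otimes\tau$ and $\frac1M\sum_m\ketbra m\otimes\sigma_m$ is therefore at most $nv$. The test~\eqref{eq:listtest} rejects the first state with probability at least $1-L/M$, and the second with probability $\e$. From~\eqref{eq:binary} we obtain $(1-L/M)\log\frac1\e\leq nv+\log2$, which gives the claim at every positive rate.
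\end{proof}

\begin{mainbox}
\begin{thm}[Unbounded advantage of partially entangled states]\label{thm:ME}
For every $L\geq1$ and every $c>0$, there is a finite-dimensional channel $\NN$ such that
\begin{equation}
c\,\big(1+E_L^{\rm ME}(0^+,\NN)\big)\leq E_L^{\rm E}(0^+,\NN)<\infty\,.
\end{equation}
For given $c$, the same channel can be used for all $L\geq2$.
\end{thm}
\end{mainbox}

\begin{proof}
\textbf{First case: $L\geq2$.}
Let the input and output have the basis $\ket0,\dots,\ket d$, and set $w=\frac1{4d}$, $\delta=e^{-d}$ and $\lambda=1-\frac{1+\delta}4\geq\frac12$. Let $\NN$ have the Kraus operators
\begin{equation}
\sqrt\lambda\ketbra0\,,\qquad\ketbraa0x+\sqrt w\ketbraa x0\,,\qquad\sqrt{w\delta}\ketbraa x0\qquad(x=1,\dots,d)\,.
\end{equation}
Its Choi matrix has the eigenvalue $\lambda$ on $\ket{0,0}$, vanishes on $\ket{x,x'}$ for $x,x'\geq1$, and acts on each pair $(\ket{x,0},\ket{0,x})$ as
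\begin{equation}
J_0=\begin{pmatrix}1&\sqrt w\\\sqrt w&w(1+\delta)\end{pmatrix},\qquad\det J_0=w\delta\,.
\end{equation}
The state $\sigma_B=\ketbra0$ satisfies the support condition of Proposition~\ref{prop:ME}. In particular $\bra0\Tr_{A'}P_J\ket0=\dim A$, so $U^\infty(\NN)<\infty$. The operator $H$ is diagonal, with entries $\log\lambda$ and $(\log J_0)_{11}$.

The larger eigenvalue of $J_0$ lies in $[1,2]$, so the smaller one, $\nu$, lies in $[w\delta/2,1/4]$. A real unit eigenvector $(a,b)$ for $\nu$ satisfies $(1-\nu)a=-\sqrt w\,b$, whence $a^2\leq2w$. It follows that
\begin{equation}
-(\log J_0)_{11}\leq2w\log\frac2{w\delta}=\frac{d+\log(8d)}{2d}\leq2\,.
\end{equation}
As $-\log\lambda\leq\log2$, Proposition~\ref{prop:ME} gives $E_L^{\rm ME}(0^+,\NN)\leq2$ for every $L$.

Now use the input $\ket\psi=\sqrt{4/5}\ket{0,0}+(5d)^{-1/2}\sum_{x\geq1}\ket{x,x}$. The output $\rho_{RB}$ vanishes on $\ket{x,x'}$ for $x,x'\geq1$, so $D(\psi_R\otimes\sigma_B\|\rho_{RB})$ is infinite unless $\sigma_B=\ketbra0$. On each pair $(\ket{x,0},\ket{0,x})$, the output acts as
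\begin{equation}
\frac1{5d}\begin{pmatrix}1&1\\1&1+\delta\end{pmatrix}.
\end{equation}
The projector onto the span of the vectors $\ket{x,0}-\ket{0,x}$ therefore has probability $\delta/10$ in $\rho_{RB}$, whereas it has probability $1/10$ in $\psi_R\otimes\ketbra0$. Theorem~\ref{thm:zerorate} and~\eqref{eq:binary} yield
\begin{equation}
E_L^{\rm E}(0^+,\NN)=U^\infty(\NN)\geq U(\NN)\geq\frac d{10}-1\,.
\end{equation}
Taking $d$ large settles this case.

\medskip\noindent\textbf{Second case: $L=1$.}
Let $d=2k$ and $h=\sum_{j=1}^k1/j$. Let $H_1$ be a Hermitian matrix with eigenvalues $\pm(2hj)^{-1/2}$ for $j=1,\dots,k$. This is the spectral profile of the embezzling states of van Dam and Hayden~\cite{vDH}. Note that $\Tr H_1=0$ and $\|H_1\|_2=1$. Complete $H_1$ to a Hilbert--Schmidt orthonormal basis $H_1,\dots,H_{d^2}$ of Hermitian matrices.

Fix $\delta\in(0,1)$, and put $s_1=\delta$ and $s_a=1$ for $a\geq2$. Let $\II$ be the channel~\eqref{eq:instrument} with the $2d^2$ equally likely operators $Z_{a,\pm}=\pm s_aH_a/2$. The parallelogram identity gives
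\begin{equation}\label{eq:HS}
\|\II^c(X)\|_2^2\geq\frac1{8d^4}\sum_as_a^2\,\big|\Tr[H_aX]\big|^2\,.
\end{equation}
Hence $\II^c$ is injective, and $0<f(\II)\leq\|\II^c(H_1)\|_1/\|H_1\|_1\leq\delta$. By Proposition~\ref{prop:fidelity},
\begin{equation}\label{eq:Elower}
\frac12\log\frac1\delta\leq E_1^{\rm E}(0^+,\II)<\infty\,.
\end{equation}

Consider a code for $\II^{\otimes n}$ with a maximally entangled state of dimension $D$, and two messages $m\neq m'$. Dilate their encoders to isometries $V_m,V_{m'}:\CC^D\to A^nC$, and set $X=V_mV_{m'}^\dagger/\sqrt D$. This operator has exactly $D$ non-zero singular values, all equal to $D^{-1/2}$.

Dilate the channel as well. View the resulting global pure state for the message $m$ as a matrix $\xi_m$, with columns indexed by Bob's systems and rows by all the others. Then
\begin{equation}
\xi_m\xi_{m'}^\dagger=\frac1{\sqrt D}\big((\II^c)^{\otimes n}\otimes\Id\big)(X)\,,\qquad\xi_m\xi_m^\dagger\leq\frac1D\,\II^c(\id)^{\otimes n}\otimes\id_C\leq\frac\id D\,,
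\end{equation}
where the last step uses $\II^c(\id)\leq\frac3{4d}\id$. The same bound holds for $m'$. With $T=\Lambda_{\{m\}}^{\mathsf T}$, we have $\|\xi_m(\id-T)\|_2^2\leq\e_m$ and $\|\xi_{m'}T\|_2^2\leq\e_{m'}$. The decomposition $\xi_m\xi_{m'}^\dagger=\xi_m(\id-T)\xi_{m'}^\dagger+\xi_mT\xi_{m'}^\dagger$ then gives
\begin{equation}\label{eq:twomessages}
\big\|\big((\II^c)^{\otimes n}\otimes\Id\big)(X)\big\|_2\leq\sqrt{\e_m}+\sqrt{\e_{m'}}\,.
\end{equation}

Let $\mathcal P_j$ be the Hilbert--Schmidt projection onto the operators of the form $H_1\otimes Y$, with $H_1$ acting on $A_j$ and $Y$ on all other systems. We claim that
\begin{equation}\label{eq:smallweight}
\|\mathcal P_jX\|_2^2\leq4/h\,.
\end{equation}
Indeed, for every $t>0$, at most $1/(ht^2)$ singular values of $H_1$ are $\geq t$. If $Y$ has singular values $y_l$ with $\sum_ly_l^2=1$, then at most $\sum_ly_l^2/(ht^2)=1/(ht^2)$ singular values of $H_1\otimes Y$ are $\geq t$. The $l$th largest of them is thus at most $(hl)^{-1/2}$. By von Neumann's trace inequality,
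\begin{equation}
\big|\Tr[(H_1\otimes Y)^\dagger X]\big|\leq\frac1{\sqrt D}\sum_{l=1}^D\frac1{\sqrt{hl}}\leq\frac2{\sqrt h}\,,
\end{equation}
and maximising over $Y$ proves~\eqref{eq:smallweight}.

Inequality~\eqref{eq:HS} compares two positive operators on Hilbert--Schmidt space, so it can be tensorised. Together with~\eqref{eq:twomessages}, this yields
\begin{equation}
2(\e_m+\e_{m'})\geq(8d^4)^{-n}\big\langle X,\delta^{2\sum_j\mathcal P_j}X\big\rangle\geq(8d^4)^{-n}\,\delta^{8n/h}\,,
\end{equation}
where the last step uses Jensen's inequality, $\|X\|_2=1$ and~\eqref{eq:smallweight}. Averaging over pairs of messages, we conclude that
\begin{equation}
E_1^{\rm ME}(0^+,\II)\leq\log(8d^4)+\frac8h\log\frac1\delta\,.
\end{equation}
Choose $k$ such that $h>16c$, and then $\delta$ sufficiently small. Comparison with~\eqref{eq:Elower} completes the proof.
\end{proof}

\section{Outlook}\label{sec:outlook}

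The regularised umlaut information of a finite-dimensional quantum channel is the exact zero-rate exponent of a task that can be carried out within quantum mechanics. Once the receiver is allowed a second guess, activated non-signalling correlations offer no advantage over entanglement in this regime. The form of the entanglement does matter, in contrast with the capacity problem. Theorem~\ref{thm:ME} also shows that the classical large-list theorem of~\cite{CU} does not extend to all quantum channels, even with unlimited maximally entangled states.

At positive rates we have only confined the exponent to the window~\eqref{eq:rates}. By Theorem~\ref{thm:square}, the factor of two in the rate cannot be reduced uniformly over channels. An exact formula would have to reflect both the meta-converse and the fidelity obstruction~\eqref{eq:listfidelity}. For unique decoding, a factor of four remains between the two sides of~\eqref{eq:unique}.

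Finally, we have not bounded the amount of entanglement or the complexity of our codes. It would be useful to know whether $U^\infty(\NN)$ can be approached with an amount of entanglement linear in the block length, and with explicit unitaries in place of random ones.

\appendix

\section{Proof of Lemma~\ref{lem:rotations}}\label{app:rotations}

We use the following special case of the theorem of Haagerup and Thorbj{\o}rnsen~\cite{HT}. Let $c_1,\dots,c_\ell$ be fixed matrices with $\|\sum_jc_jc_j^\dagger\|\leq\eta$ and $\|\sum_jc_j^\dagger c_j\|\leq\eta$. Let $Y_1,\dots,Y_\ell$ be independent $D\times D$ matrices with independent centred complex Gaussian entries of variance $1/D$. Then
\begin{equation}\label{eq:HT}
\limsup_{D\to\infty}\Big\|\sum_jc_j\otimes Y_j\Big\|\leq2\sqrt\eta\qquad\text{almost surely.}
\end{equation}
Since $\EE\|Y_j\|^2$ is bounded in $D$~\cite{DS}, these norms are uniformly integrable, and the same bound holds for their expectations.

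\medskip\noindent\textbf{First step: Gaussian blocks.}
Let $\ket{t,a}$, for $a=1,\dots,d_t$, be an orthonormal basis of the range of $\Pi_t$. With independent matrices $Y_{tab}$ as above, put
\begin{equation}
Y=\bigoplus_tY_t\,,\qquad Y_t=\frac1{\sqrt{d_t}}\sum_{a,b}\ketbraa{t,a}{t,b}\otimes Y_{tab}\,.
\end{equation}
Each $Y_t$ is a complex Gaussian matrix of size $d_tD$, with entries of variance $1/(d_tD)$. We have $QYQ=\sum_{t,a,b}c_{tab}\otimes Y_{tab}$, where $c_{tab}=d_t^{-1/2}Q(\ketbraa{t,a}{t,b}\otimes\id_B)Q$. As $c_{tab}^\dagger=c_{tba}$, hypothesis~\eqref{eq:blockcondition} gives
\begin{equation}
\sum_{t,a,b}c_{tab}^\dagger c_{tab}=\sum_{t,a,b}c_{tab}c_{tab}^\dagger=Q\Big(\sum_t\Pi_t\otimes\frac1{d_t}\Tr_\HH[\Pi_tQ]\Big)Q\leq\eta\,\id\,.
\end{equation}
By~\eqref{eq:HT}, $\limsup_D\EE\|QYQ\|\leq2\sqrt\eta$.

\medskip\noindent\textbf{Second step: passing to unitaries.}
We use the comparison method of Marcus and Pisier~\cite{MP}. In the polar decomposition $Y_t=V^{(t)}|Y_t|$, the unitary $V^{(t)}$ is Haar distributed and independent of $|Y_t|$. Unitary invariance gives $\EE|Y_t|=\kappa_{t,D}\id$ for a scalar $\kappa_{t,D}$, and the quarter-circle law gives
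\begin{equation}
\lim_{D\to\infty}\kappa_{t,D}=\frac1\pi\int_0^2x\sqrt{4-x^2}\,dx=\frac8{3\pi}\eqqcolon\kappa\,.
\end{equation}
Let $V=\bigoplus_tV^{(t)}$. Then $\EE[Y\,|\,V]=\bigoplus_t\kappa_{t,D}V^{(t)}$, so Jensen's inequality implies
\begin{equation}
\kappa\,\EE\|QVQ\|\leq\EE\|QYQ\|+\max_t|\kappa_{t,D}-\kappa|\,.
\end{equation}
Since $2/\kappa=3\pi/4<2.4$, we can fix $D$ such that $\EE\|QVQ\|\leq2.4\sqrt\eta$.

\medskip\noindent\textbf{Third step: expurgation.}
Draw $2M$ independent copies $V_1,\dots,V_{2M}$ of $V$. For $m\neq m'$, the product $V_m^\dagger V_{m'}$ has the law of $V$, and $\|Q_mQ_{m'}\|=\|QV_m^\dagger V_{m'}Q\|$. Each of the $2M$ sums $\sum_{m'\neq m}\|Q_mQ_{m'}\|$ thus has expectation at most $4.8M\sqrt\eta$. Fix a realisation in which their average obeys this bound. By Markov's inequality, at least $M$ of the sums are at most $9.6M\sqrt\eta$. Keeping $M$ such indices and deleting the others can only decrease the sums, which proves the lemma.\qed

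\section{Proof of Lemma~\ref{lem:haar}}\label{app:haar}

Let $G=(g_{ij})$ be a $d\times d$ matrix of independent standard complex Gaussians. Write $X=\sum_{ij}\ketbraa ij\otimes X_{ij}$, so that $\Tr_A[GX]=\sum_{ij}g_{ji}X_{ij}$. The non-commutative Khintchine inequality for the trace norm~\cite{LPP}, with the constant of Haagerup and Musat~\cite{HM}, states that
\begin{equation}
\EE\Big\|\sum_{ij}g_{ji}X_{ij}\Big\|_1\geq\frac1{\sqrt2}\inf_{X=Y+Z}\bigg\{\Tr\Big[\Big(\sum_{ij}Y_{ij}^\dagger Y_{ij}\Big)^{1/2}\Big]+\Tr\Big[\Big(\sum_{ij}Z_{ij}Z_{ij}^\dagger\Big)^{1/2}\Big]\bigg\}\,.
\end{equation}
The two sums on the right are $\Tr_A[Y^\dagger Y]$ and $\Tr_A[ZZ^\dagger]$. The function $\Tr\sqrt{\,\cdot\,}$ is concave and unitarily invariant, so twirling the system $A$ gives
\begin{equation}
\|Y\|_1=\Tr\sqrt{Y^\dagger Y}\leq\Tr\sqrt{\pi_A\otimes\Tr_A[Y^\dagger Y]}=\sqrt d\,\Tr\sqrt{\Tr_A[Y^\dagger Y]}\,.
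\end{equation}
The same argument applies to $Z^\dagger$. By the triangle inequality,
\begin{equation}\label{eq:gaussian}
\EE\|\Tr_A[GX]\|_1\geq\frac{\|X\|_1}{\sqrt{2d}}\,.
\end{equation}

We again compare with unitaries as in~\cite{MP}. If $u$ is Haar random and independent of $G$, then $uG$ has the law of $G$. For fixed $G$, the contraction $G/\|G\|$ is a convex combination of unitaries. Convexity of the norm and invariance of the Haar measure therefore give
\begin{equation}\label{eq:comparison}
\EE\|\Tr_A[GX]\|_1\leq\EE\|G\|\cdot\EE\|\Tr_A[uX]\|_1\,.
\end{equation}
A real standard Gaussian $d\times d$ matrix has expected norm at most $2\sqrt d$~\cite{DS}. Separating real and imaginary parts, we get $\EE\|G\|\leq2\sqrt{2d}$. Combining this with~\eqref{eq:gaussian} and~\eqref{eq:comparison} yields $\EE\|\Tr_A[uX]\|_1\geq\|X\|_1/(4d)$.\qed

\end{document}
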